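# How Much Two-Parent Crossing-Over Can Speed up MCMC Integration on Families Closed under Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sharp limit on the speedup from adding genetic crossing-over to single-site Markov Chain Monte Carlo (MCMC) is proved. The target is any distribution on words of length $n$ over $q$ letters, and the coordinates that two parents exchange are chosen without looking at the parents. If the genetic sampler has autocorrelation time at most $R$ on the target and on all of its conditional distributions, then its Gibbs or Metropolis mutations alone have relaxation time at most $qn^2R^{\lfloor\log_2 n\rfloor}$, whatever the population size. Two model distributions are analyzed. The first, over an alphabet of polynomial size, attains this exponent exactly. The second, on bit strings, attains it up to a constant factor. The relationship with block dynamics and other population methods is discussed.

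## 1 Introduction

Metropolis-Hastings MCMC [1, 2] often explores a multidimensional distribution by changing one coordinate at a time. Such a chain is slow when the modes are separated by improbable states, and much effort has gone into finding moves that jump between them.

Genetic Operator MCMC (GO-MCMC), due to Lukka and Kujala [3], runs a population of chains on the same target. Two individuals propose to exchange some coordinates, and the two offspring are accepted or rejected together. Lukka and Kujala proved that this preserves the usual kinds of ergodicity, and they observed faster convergence in simulations. Related samplers appear in [4, 5, 6]. These results leave open how large the gain can be.

For a single target there is no limit: crossing-over can repair even a reducible chain (Remark 5.5). A sampler, however, is normally meant for a family of problems, and many families are closed under conditioning on some coordinates. Examples are Ising and Potts models with external fields, and hard-core models with nonnegative vertex activities, on any class of graphs closed under vertex deletion. We therefore ask how slow mutation alone can be when GO-MCMC is fast on a target *and on its conditional distributions*.

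We answer this for finite alphabets, reversible single-site mutations, and two-parent exchanges chosen independently of the parents. If GO-MCMC needs time $R$, mutation alone needs at most $R^{\lfloor\log_2 n\rfloor}$, up to a factor polynomial in the dimension $n$ and the alphabet size. Over large alphabets the exponent cannot be lowered at all. Thus, on a family closed under conditioning, crossing-over can turn a quasi-polynomial worst-case time into a polynomial one, and it can do no more.

The following sections describe the algorithm, prove the bound, compare it with earlier work, and analyze two distributions that show its sharpness.

## 2 GO-MCMC on conditional distributions

Let $\pi$ be a distribution on words of length $n$ over an alphabet of $q$ letters. Zero probabilities are allowed, and all chains live on the support. A *face* $F$ is the set of words with prescribed letters outside a nonempty set $I$ of *free* coordinates. We consider only faces with $\pi(F)>0$, and write $m=|I|$ for the dimension and $\pi_F$ for the conditional distribution. The whole space is a face.

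For each coordinate $v$, let $P_v$ be a $\pi$-reversible kernel that changes only that coordinate. The *Gibbs* kernel redraws the letter from its conditional distribution. The *Metropolis* kernel proposes a uniformly random letter. The mutation kernel on $F$ is

$$P^F=\frac1m\sum_{v\in I}P_v ,$$

and we write $P$ when $F$ is the whole space.

For a *mask* $U\subseteq I$, let $T_U(x,y)=(x',y')$ be the pair obtained by exchanging the letters of $x$ and $y$ on $U$. The kernel $K_U$ accepts this proposal with probability

$$\min\left\{1,\frac{\pi(x')\pi(y')}{\pi(x)\pi(y)}\right\}.$$

Figure 1 gives one round of the algorithm of [3] with these operators. Its kernel $P^F_{GO}$ is reversible with respect to $\pi_F^{\otimes N}$.

> 1. With probability $p_c$, draw disjoint pairs of individuals and a mask $U$ for each pair, from a joint law that does not depend on the population. Apply $K_U$ to each pair independently.
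> 2. Otherwise, update every individual independently by $P^F$.
> 3. Output all $N$ individuals.

Figure 1: One round of GO-MCMC on a face $F$.

In Section 3, the size $N$, the rate $p_c$ and the law of the pairs and masks are arbitrary, and may be tuned to each face. The examples use only the *standard sampler*. It has Metropolis mutations, $N\ge2$, $0<p_c<1$, a uniformly random choice of $\lfloor N/2\rfloor$ pairs, and independent masks of one of the two kinds simulated in [3]:

* *One-point crossing-over* exchanges the last $j$ free coordinates, with $j$ uniform in $\{0,\dots,m-1\}$.
* *Uniform crossing-over* exchanges a uniformly random subset of $I$.

## 3 Mathematics and the limit on the speedup

A crossing-over looks like a move of unlimited range. But exchanging the heads of two words and exchanging their tails produce the same two offspring, and an average over the population does not notice their order. For the purposes of integration, every crossing-over therefore changes at most half of the coordinates. Such a change takes place in a face of at most half the dimension, where the same argument applies again. In this section we make this recursion precise.

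### 3.1 Definitions

For a kernel $K$ reversible with respect to $\mu$, the Dirichlet form and the relaxation time are

$$D_K(f)=\frac12\sum_{x,x'}\mu(x)K(x,x')\,(f(x)-f(x'))^2,\qquad \tau(K)=\sup_f\frac{\operatorname{Var}_\mu f}{D_K(f)} .$$

Suprema run over nonconstant functions and are zero if there are none. We call $\mu(x)K(x,x')$ the *flow* from $x$ to $x'$.

GO-MCMC estimates $\pi_F(g)$ by averaging $g$ over all individuals and rounds. For $g$ of mean zero, put $\bar g=g(x_1)+\dots+g(x_N)$, and let $\rho_g$ be its normalized spectral measure under $P^F_{GO}$. A stationary run of $t$ rounds gives an estimate of variance

$$(2\tau_g-1+o(1))\frac{\operatorname{Var}g}{Nt},\qquad\text{where}\quad \tau_g=\int\frac{\rho_g(d\lambda)}{1-\lambda},$$

whenever $\tau_g$ is finite. The *autocorrelation time* of the sampler is $\tau_{\rm int}(P^F_{GO})=\sup_g\tau_g$. For $p_c=0$ it equals $\tau(P^F)$. In general, Jensen's inequality gives

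$$\frac{\operatorname{Var}\bar g}{D_{P^F_{GO}}(\bar g)}\le\tau_{\rm int}(P^F_{GO})\le\tau(P^F_{GO}). \tag{1}$$

We bound $\tau_{\rm int}$ from below in this section and $\tau$ from above in Section 5, so all results hold for both quantities.

Finally, let $D_v$ be the Dirichlet form of $P_v$ with respect to $\pi_F$. Then $t(F)=\tau(P^F)/m$ is the best constant in

$$\operatorname{Var}g\le t(F)\sum_{v\in I}D_v(g). \tag{2}$$

Let $s_k$ be the maximum of $1$ and the numbers $t(F)$ over faces of dimension at most $k$.

### 3.2 Crossing-over as a small block update

Write $(g\oplus g)(x,y)=g(x)+g(y)$.

**Proposition 3.1** *Let $U\subseteq I$, and let $S$ be the smaller of $U$ and $I\setminus U$. Then*

$$D_{K_U}(g\oplus g)\le4\,\mathbb E\operatorname{Var}(g\mid x_{I\setminus S}).$$

*Proof.* The pairs $T_U(x,y)$ and $T_{I\setminus U}(x,y)$ differ only in their order. Both the acceptance probability and $g\oplus g$ are symmetric, so we may replace $K_U$ by $K_S$.

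Put $h=g-\mathbb E(g\mid x_{I\setminus S})$. Since $K_S$ fixes the letters outside $S$, the functions $g\oplus g$ and $h\oplus h$ have the same increments. The two parents are independent and $h$ has mean zero, so

$$D_{K_S}(h\oplus h)\le2\,\mathbb E(h\oplus h)^2=4\,\mathbb Eh^2 .\qquad\square$$

**Proposition 3.2** *If $m=1$, then $t(F)\le\tau_{\rm int}(P^F_{GO})$. If $m\ge2$, then*

$$t(F)\le2\,\tau_{\rm int}(P^F_{GO})\,s_{\lfloor m/2\rfloor}.$$

*Proof.* Put $\Delta=\sum_{v\in I}D_v(g)$. Given the type of round, the pairs and the masks, the groups being updated move independently. At stationarity their increments have mean zero, so their Dirichlet forms on $\bar g$ add. In particular, a mutation round has Dirichlet form $N\Delta/m$.

If $m=1$, crossing-over does not change $\bar g$. The first claim then follows from (1) and $\operatorname{Var}\bar g=N\operatorname{Var}g$.

Let $m\ge2$ and $s=s_{\lfloor m/2\rfloor}$, which we may assume finite. If $S$ is nonempty, conditioning on $x_{I\setminus S}$ gives a face of dimension at most $\lfloor m/2\rfloor$. Applying (2) there and averaging yields

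$$\mathbb E\operatorname{Var}(g\mid x_{I\setminus S})\le s\sum_{v\in S}D_v(g)\le s\Delta .$$

This also holds trivially for empty $S$. There are at most $N/2$ pairs, so by Proposition 3.1 a crossing-over round has Dirichlet form at most $2Ns\Delta$. Hence $D_{P^F_{GO}}(\bar g)\le2Ns\Delta$. By (1), $\operatorname{Var}g\le2\tau_{\rm int}\,s\Delta$. □

### 3.3 Rates of convergence

Iterating the last proposition gives the main bound.

**Theorem 3.3** *Let $L=\lfloor\log_2n\rfloor$ and $R\ge1$. Suppose that every face $F$ has a GO-MCMC sampler with $\tau_{\rm int}(P^F_{GO})\le R$. Then the following statements hold:*

1. $\tau(P)\le n^2s_1R^L$.
2. *We have $s_1=1$ for Gibbs mutations, $s_1\le q$ for Metropolis mutations, and $s_1\le R$ in all cases.*
3. *Suppose instead that each pair is updated by an arbitrary $\pi_F^{\otimes2}$-reversible kernel whose moves have the form $T_U(x,y)$, so that the mask may depend on the parents. Then $\tau(P)\le4^nn^2s_1R^L$.*

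*Proof.* Proposition 3.2 gives

$$s_k\le2R\,s_{\lfloor k/2\rfloor}\qquad(k\ge2). \tag{3}$$

Hence $\tau(P)\le ns_n\le n(2R)^Ls_1$, which proves 1.

On a face of dimension one, the Gibbs kernel draws independent samples. The Metropolis kernel has flow $\min\{\pi_F(x),\pi_F(x')\}/q\ge\pi_F(x)\pi_F(x')/q$ between distinct words. Together with Proposition 3.2, these facts prove 2.

For 3, reversibility bounds the flow between two pairs by the smaller of their probabilities. If one pair is the image of the other under $T_U$, then $K_U$ attains this bound. The Dirichlet form of the pair kernel is therefore at most $\sum_{U\subseteq I}D_{K_U}$. This inserts a factor $2^k$ in (3), and the product of these factors is at most $4^n$. □

**Corollary 3.4** *Consider a family of targets closed under conditioning, all with Gibbs or all with Metropolis mutations. Choose a sampler as in Figure 1 for each member. Let $T(n)$ and $R(n)$ be the suprema of $\tau(P)$ and $\max\{1,\tau_{\rm int}\}$ over members with at most $n$ coordinates.*

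1. *If $R(n)$ is bounded by a polynomial, then $T(n)\le n^{O(\log n)}$.*
2. *If $T(n)=\exp(\Theta(n^\gamma))$ for some $\gamma>0$, then $R(n)\ge\exp(\Omega(n^\gamma))$.*

*Proof.* The first statement follows from the theorem. For the second, applying (3) $j$ times gives

$$T(n)\le n\,(2R(n))^j\max\{1,T(\lfloor n/2^j\rfloor)\}.$$

For a sufficiently large constant $j$, the last factor is at most $T(n)^{1/2}$ for all large $n$. □

## 4 Relationship with other MCMC speedup results

The convergence theorem of [3] shows that GO-MCMC inherits good behavior from its mutation kernel. Theorem 3.3 is a quantitative converse. It concerns the worst integrand, so it does not conflict with the gains in joint histograms reported in [3].

In optimization, Jansen and Wegener [7] proved that crossing-over gives a superpolynomial speedup on jump functions. Section 5.2 borrows their idea of letting two parents jump a gap together. Here the jump must also satisfy detailed balance and work on every face.

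Caputo and Sinclair [8] and Abbaszadeh Minab et al. [9] prove fast convergence of exchange dynamics without mutation, at high temperature and at low density respectively. The closest lower bounds known to us are those of Cain et al. [10] for replica methods on independent-set problems, including Houdayer's cluster exchanges [11]. We know of no earlier limit valid for general targets. Cluster exchanges choose the mask from the parents, so only part 3 of Theorem 3.3 applies to them. Populations at different temperatures [5, 6] are not covered.

Comparing block updates with single-site updates, recursively over scales, is a standard technique [12]. So is testing a particle system with a sum of one-particle functions [13]. The step specific to crossing-over is Proposition 3.1, which makes the block small for *every* mask. One could instead use only sums of one-coordinate functions, which crossing-over conserves, and pass through spectral independence [14, 15]. That route puts the autocorrelation time per sweep in the exponent of $n$.

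## 5 Model distributions

In this section we analyze two systems under the standard sampler. The first attains the exponent of Theorem 3.3 exactly. The second is an explicit distribution on bit strings. Constants in $O(\cdot)$ are absolute.

It suffices to study two individuals. Let $K$ be the average of $K_U$ over the mask, and for $f$ on $F\times F$ put

$$D_{\rm pair}(f)=D_{P^F\otimes\mathrm{Id}}(f)+D_{\mathrm{Id}\otimes P^F}(f)+D_K(f).$$

We use the Efron-Stein inequality [16]: under a product measure, $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if$, where $\operatorname{Var}_i$ is the variance in the $i$th factor with the others fixed.

**Proposition 5.1** *If $\operatorname{Var}f\le\kappa D_{\rm pair}(f)$ for all $f$, then the standard sampler satisfies*

$$\tau(P^F_{GO})\le\frac{2mN\kappa}{p_c(1-p_c)} .$$

*Proof.* A Metropolis kernel with proposals uniform on a fixed finite set has nonnegative spectrum (cf. [17]). Indeed, its flow matrix is a multiple of the positive semidefinite matrix $\min\{\mu(x),\mu(x')\}$ plus a nonnegative diagonal. This covers each $P_v$, and it covers uniform crossing-over on each orbit. One-point crossing-over stays put with probability at least $1/m$. In both cases every eigenvalue $\lambda$ of $K$ satisfies $1-|\lambda|\ge(1-\lambda)/m$.

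Let $D_i$ and $D_{ij}$ be the forms for mutating individual $i$ and for crossing individuals $i,j$. Kernels acting on disjoint groups commute, and a product of their eigenvalues is at most the modulus of any one factor. Hence

$$D_{P^F_{GO}}\ge(1-p_c)\operatorname{avg}_iD_i+\frac{p_c}{m}\operatorname{avg}_{i\ne j}D_{ij}.$$

The Efron-Stein inequality and the hypothesis give

$$\operatorname{Var}f\le N\operatorname{avg}_{i\ne j}\mathbb E\operatorname{Var}_{ij}f\le N\kappa\left(2\operatorname{avg}_iD_i(f)+\operatorname{avg}_{i\ne j}D_{ij}(f)\right).$$

Comparing the two displays proves the claim. □

### 5.1 Extremal case: a nested system

Let $n\ge2$, $L=\lfloor\log_2n\rfloor$ and $\Lambda\ge1$. We construct a set $\Omega$ of words, each with a sign and an integer energy $e\ge0$, and take $\pi(x)\propto\Lambda^{-e(x)}$ on $\Omega$. Changing sign by mutation will require energy $L$. With crossing-over, one extra unit will suffice on every face.

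A *cell* of depth $j$ consists of an interval $B$ of $2^{L-j}$ coordinates and two words $z_+,z_-$ of the indicated signs, called its *poles*. The poles agree outside $B$ and differ everywhere in $B$. The larger of their energies is $j$. The root cell has $B=\{1,\dots,2^L\}$. Its poles have energy zero, use two different letters on $B$, and share a third letter elsewhere.

A cell of depth $j<L$ carries one *square* for each sign $s$. Take two new letters $\alpha,\omega$. The four *corners* of the square agree with the poles outside $B$ and are constantly $\alpha$ or $\omega$ on each half of $B$. Figure 2 gives their signs and energies.

| corner | $\alpha\alpha$ | $\alpha\omega$ | $\omega\alpha$ | $\omega\omega$ |
|---|---|---|---|---|
| sign | $s$ | $s$ | $s$ | $-s$ |
| energy | $e(z_s)$ | $e(z_s)$ | $e(z_s)$ | $j+1$ |

Figure 2: The square of sign $s$. Cutting at the midpoint of $B$ exchanges the pairs $\{\alpha\omega,\omega\alpha\}$ and $\{\alpha\alpha,\omega\omega\}$.

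Each square has two child cells of depth $j+1$. The left child has the left half of $B$ and the poles $\alpha\omega,\omega\omega$. The right child has the right half and the poles $\omega\alpha,\omega\omega$.

The *skeleton* $Z$ consists of the root poles and all corners. For a cell $C$, let $Z(C)$ consist of its poles and the corners in $C$ and its descendants. By induction, the words of $Z(C)$ have three properties:

* They agree outside $B$.
* Those of sign $s$ have energy at least $e(z_s)$.
* Apart from the poles, they use on $B$ only letters introduced by squares of $C$ or its descendants.

Finally, join every two skeleton words $z,z'$ of the same sign by a *road* with its own new letter. Overwrite the coordinates where they differ by this letter, one at a time, and then overwrite them one at a time by the letters of $z'$. The intermediate words have the common sign and the energy $\max\{e(z),e(z')\}$.

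Let $\Omega$ consist of the skeleton and the roads. There are $(4^L-1)/3$ cells of depth less than $L$, each with eight corners. Hence

$$|Z|\le3n^2,\qquad|\Omega|\le12n^5,\qquad q\le6n^4 .$$

**Proposition 5.2** *If a face $F$ contains skeleton words of both signs, then there is a cell $C$ with $Z\cap F=Z(C)$ and $B\subseteq I$.*

*Proof.* Take a deepest cell $C$ with $Z\cap F\subseteq Z(C)$. Since the words of $Z(C)$ agree outside $B$, it suffices to show that $F$ fixes no coordinate in $B$. Suppose it fixes $v\in B$ to the letter $\ell$.

If a pole has $\ell$ at $v$, no other word of $Z(C)$ does. This is impossible because both signs occur. Thus $\ell$ was introduced by one of the two squares of $C$ or by a descendant of that square, and all of $Z\cap F$ comes from that square and its children. By symmetry, let $v$ lie in the left half of $B$. There are three cases:

* If $\ell=\alpha$, then $Z\cap F\subseteq\{\alpha\alpha,\alpha\omega\}$, and only one sign occurs.
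* If $\ell=\omega$, then $Z\cap F$ lies in the set $Z(\cdot)$ of the right child.
* If $\ell$ was introduced later, then $Z\cap F$ lies in the set $Z(\cdot)$ of the left child.

The first case contradicts the hypothesis, and the other two contradict the choice of $C$. □

**Proposition 5.3** *Any two words $x,x'\in\Omega\cap F$ of the same sign are joined in $\Omega\cap F$ by single-letter changes, through words of energy at most $\max\{e(x),e(x')\}$. If both signs occur in $F$, then there is a cell $C$ as in Proposition 5.2, and each of its poles minimizes the energy among the words of its sign in $F$.*

*Proof.* Suppose $F$ fixes a coordinate to a road letter. Then $\Omega\cap F$ lies in the interior of that road. Along a road, each coordinate takes each of its values on a consecutive stretch. So $\Omega\cap F$ is itself a consecutive stretch, of constant sign and energy.

Otherwise, every road letter in a word of $\Omega\cap F$ occupies a free coordinate. By removing these letters, the word can follow its road to an endpoint inside $F$ without raising its energy. Moreover, the road between two skeleton words of $F$ lies in $F$. This proves the first claim. It also shows that the minimum energy for each sign is attained on the skeleton, so Proposition 5.2 gives the second claim. □

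**Theorem 5.4** *For this target, with Metropolis mutations,*

$$\tau(P)\ge\frac{\Lambda^L}{144\,n^{10}} .$$

*On every face, the standard sampler with one-point crossing-over satisfies*

$$\tau(P^F_{GO})=O\!\left(\frac{Nn^{26}\Lambda}{p_c(1-p_c)}\right).$$

*Proof.* Suppose two words of opposite signs differ in one coordinate. The one-dimensional face through them contains a cell with $|B|=1$, which has depth $L$. By Proposition 5.3, one of the two words has energy at least $L$.

Let $g$ be the sign. The root poles have energy zero, so the normalizing constant lies between $2$ and $|\Omega|$, and each sign has probability at least $1/|\Omega|$. Hence $\operatorname{Var}g\ge2/|\Omega|$. The total flow from one sign to the other is at most $|\Omega|\Lambda^{-L}/2$, so $D_P(g)\le2|\Omega|\Lambda^{-L}$. This proves the first bound.

For the second we use an energy-barrier path argument, as in [18]. We claim that $F$ contains a word $o$ such that every pair $(x,y)$ can reach $(o,o)$ with total energy never above $e(x)+e(y)+1$. If only one sign occurs, take $o$ of minimal energy and apply Proposition 5.3.

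If both signs occur, take the cell of Proposition 5.3, with depth $j$. Let $o=z_s$ be a pole of least energy, so that $a:=e(z_s)\le e(z_{-s})=j$. First move each individual to the pole of its sign. If $j=L$, the poles are neighbors and mutation finishes the path. If $j<L$, use the following steps.

* If both individuals are at $z_{-s}$, move them to $\alpha\omega$ and $\omega\alpha$ in the square of sign $-s$. Cross them to obtain $\alpha\alpha$ and $\omega\omega$, and move these to their poles. The total energy is at most $2j+1$, and there is now one individual at each pole.
* If there is one individual at each pole, move them to $\alpha\alpha$ and $\omega\omega$ in the square of sign $s$. Cross them to obtain $\alpha\omega$ and $\omega\alpha$, and move both to $o$. The total energy is at most $a+j+1$.

This proves the claim.

Write $\mu=\pi_F^{\otimes2}$, and erase loops from the path that starts at $X=(x,y)$. It then has at most $|\Omega|^2$ steps. Each step is proposed with probability at least $1/(nq)$, so it has flow at least $\mu(X)/(nq\Lambda)$ under one of the three kernels in $D_{\rm pair}$. By the Cauchy-Schwarz inequality,

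$$\mu(X)\,(f(X)-f(o,o))^2\le|\Omega|^2nq\Lambda\,D_{\rm pair}(f).$$

Summing over $X$ shows that Proposition 5.1 applies with $\kappa=|\Omega|^4nq\Lambda$. □

Fix $n$, $N$ and $p_c$, and let $R$ be the largest autocorrelation time over all faces. Theorems 3.3 and 5.4 together give

$$\lim_{\Lambda\to\infty}\frac{\log\tau(P)}{\log R}=\lfloor\log_2n\rfloor .$$

So the exponent is exact in parts 1 and 3 of Theorem 3.3. Sharpness also appears at polynomial times. For $\Lambda=n^c$ with $c>0$ and fixed $N,p_c$, GO-MCMC needs time $O(n^{c+26})$ on every face, while mutation needs time at least $n^{c\lfloor\log_2n\rfloor-10}/144$.

**Remark 5.5** The hypothesis on conditional distributions cannot be dropped. Let $n\ge4$ and $\Lambda=1$, and keep only the root poles, the two root squares, and their roads. Skeleton words of opposite signs now differ in at least two coordinates. By the retraction along roads in the proof of Proposition 5.3, no mutation changes the sign, so $P$ is reducible. On the whole space, the paths of Theorem 5.4 are still available, and GO-MCMC has polynomial relaxation time.

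### 5.2 A system of bits

Let $n\ge3$ be odd and $\beta\ge2$. On $\{-1,1\}^n$, put

$$\pi(x)\propto|M(x)|^\beta,\qquad M(x)=x_1+\dots+x_n .$$

A single chain must pass through $|M|=1$ to change the sign of $M$. Crossing-over only has to reduce $|M|$ by a constant factor.

Fix a face $F$, and let $c$ be the sum of its fixed letters. By symmetry, assume $c\ge0$. The values of $M$ on $F$, called *levels*, are the odd integers $a$ with $|a-c|\le m$. The number $b(a)$ of words at level $a$ is a binomial coefficient, log-concave and symmetric about $c$. The level masses $\nu(a)\propto b(a)|a|^\beta$ are therefore log-concave on each side of zero. Let $w_+$ and $w_-$ be the masses of the two signs. Since $c\ge0$, we have $w_+\ge w_-$.

**Proposition 5.6** *Let $\mu$ be $\pi_F$ conditioned on a sign of positive mass, and let $D$ be the Dirichlet form of the mutations within that sign. Then $\operatorname{Var}_\mu f\le\kappa_0D(f)$, where $\kappa_0=2m^3(m+1)3^\beta$.*

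*Proof.* If the sign has only one level, it consists of one word. Otherwise we use random paths [19]. Join $x$ to $y$, where $M(x)\le M(y)$, by flipping each differing coordinate once. First climb to the level of $y$, and then alternate between that level and an adjacent level of the same sign. Make all choices uniformly at random. Each path has at most $m$ edges.

Consider the edges between levels $a$ and $a+2$, and let $h$ be the larger $\mu$-mass of these two levels. A path uses such an edge only if $M(x)\le a+2$ and $M(y)\ge a$. By unimodality, one of these two events has probability at most $(m+1)h$. If the path from $x$ to $y$ carries weight $\mu(x)\mu(y)$, the total load on these edges is thus at most $m(m+1)h$.

Every word in either level lies on such an edge, and the probabilities of the two endpoints differ by a factor of at most $3^\beta$. The total flow of these edges is therefore at least $3^{-\beta}h/(2m)$. By permutation symmetry, both load and flow are the same on all of them. The Cauchy-Schwarz inequality along each path contributes one more factor $m$ and proves the claim. □

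Divide the pairs into four classes according to their signs, written $++$, $+-$, $-+$ and $--$.

**Proposition 5.7** *Let $w_->0$ and $\delta=32^{-\beta}(m+1)^{-5}$. For either kind of mask, one of the three kernels in $D_{\rm pair}$ has flow at least $\delta w_-w_+$ between $-+$ and $++$. The same holds between $+-$ and $++$. Between $+-$ and $--$, one of them has flow at least $\delta w_-^2$.*

*Proof.* Let $-r$ be a negative level of greatest mass, so that $\nu(-r)\ge w_-/(m+1)$. For odd $a$ with $|a|\le r$ we have $|a-c|\le r+c$. Hence $b(a)\ge b(-r)$, and

$$\nu(a)\ge(|a|/r)^\beta\,\nu(-r). \tag{4}$$

If $r<16$, mutation moves from level $-1$ to level $1$ with probability at least $1/(2m)$. By (4), its flow between the signs is at least $\delta w_-$. Multiplying by the mass of the partner's sign gives all three claims.

Let $r\ge16$, and choose an odd $d\in[r/8,r/4]$. By log-concavity, the ratio $\nu(a)/\nu(-a)=b(a)/b(a+2c)$ is nondecreasing for $1\le a\le r$. Thus $\nu(a)\le\nu(r)$ for these $a$. Consequently some level $r'\ge r$ has the greatest mass among positive levels, and $\nu(r')\ge w_+/(m+1)$.

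Now take independent parents, uniform on two given levels. The mask has size $\lfloor m/2\rfloor$ with probability at least $1/(m+1)$. If a parent has $k$ positive free coordinates, the number of these inside such a mask is hypergeometric, with a mode at

$$\left\lfloor\frac{(k+1)(\lfloor m/2\rfloor+1)}{m+2}\right\rfloor .$$

This value is within $1/2$ of $k/2$ and has probability at least $1/(m+1)$. So, with probability at least $(m+1)^{-3}$, both offspring have levels within $2$ of the average level of the parents.

For parents at levels $-d$ and $r'$, such offspring have levels at least $3r'/8-2\ge r'/4$. They are accepted with probability at least

$$\min\left\{1,\left(\frac{(r'/4)^2}{dr'}\right)^{\beta}\right\}\ge4^{-\beta}.$$

By (4), the resulting flow is at least $\nu(-d)\nu(r')(m+1)^{-3}4^{-\beta}\ge\delta w_-w_+$. Reversing the order of the parents gives the second claim.

For parents at levels $d$ and $-r$, such offspring have levels at most $-r/4$. The same computation gives flow at least $\delta w_-^2$. □

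**Theorem 5.8** *For this target, with Metropolis mutations, $\tau(P)\ge n^{\beta/2}$. On every face, the standard sampler with one-point or uniform crossing-over satisfies*

$$\tau(P^F_{GO})=O\!\left(\frac{Nn^{10}\,96^\beta}{p_c(1-p_c)}\right).$$

*Proof.* Under the uniform distribution, $\mathbb E|M|^\beta\ge(\mathbb EM^2)^{\beta/2}=n^{\beta/2}$. Hence $\pi(M=-1)\le n^{-\beta/2}/2$. The sign of $M$ has variance one and Dirichlet form at most $2\pi(M=-1)$. This proves the first bound.

For the second we decompose the pair space, in the manner of [20]. Let $f_A$ be the mean of $f$ on class $A$. Let $V$ be the sum of the variances within the classes, weighted by their masses. Proposition 5.6 and the Efron-Stein inequality give $V\le\kappa_0D_{\rm pair}(f)$. If $w_-=0$, this is already the required variance bound.

Suppose one of the three kernels has total flow $\phi$ from class $A$ to class $A'$. For a move $X\to X'$ between them, write

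$$f_A-f_{A'}=(f_A-f(X))+(f(X)-f(X'))+(f(X')-f_{A'}).$$

Square this and sum against the flow, whose marginals are at most $\pi_F^{\otimes2}$. This gives

$$\phi\,(f_A-f_{A'})^2\le3\,(V+D_{\rm pair}(f)).$$

Apply this to the three flows of Proposition 5.7, comparing $--$ with $++$ through $+-$. Since $w_-\le w_+$, we obtain

$$\operatorname{Var}f\le\mathbb E(f-f_{++})^2\le V+\frac{18}{\delta}\,(V+D_{\rm pair}(f)).$$

Thus Proposition 5.1 applies with $\kappa=O(n^996^\beta)$. □

For fixed $N$ and $p_c$ and any $\beta\ge\max\{2,\log_2n\}$, GO-MCMC needs time $O(2^{17\beta})$ on every face. Mutation needs at least $(2^{17\beta})^{(\log_2n)/34}$, so the exponent has order $\log n$ on bit strings too. In particular, for $n\ge5$ and $\beta=\log_2n$, crossing-over reduces a time of at least $n^{(\log_2n)/2}$ to $O(n^{17})$.

## 6 Conclusions

The largest gain from two-parent crossing-over with masks independent of the parents has been determined, when performance is required on all conditional distributions of a finite target. Mutation alone loses at most a power $\lfloor\log_2n\rfloor$, apart from a factor polynomial in $n$ and $q$. No choice of population size, recombination rate or mask distribution improves on this. One-point crossing-over with two individuals already attains the exponent over an alphabet of polynomial size.

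Two questions remain open. On bit strings the best exponent has order $\log n$, but we have not found its leading constant. For masks that depend on the parents, we have found the exact exponent as $R\to\infty$ with $n$ and $q$ fixed, but our bound has a factor $4^n$. Whether such masks can give an exponential-to-polynomial gain on a family closed under conditioning is not settled here.
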